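\documentclass[10pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Phibar}{\bar\Phi}

\title{The Half-Window Law under Arbitrary Stationary Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A window decoder estimates the current regime of a switching process from its last \(m\) observations. For two regimes, Pambukyan and Nersisyan bounded the error of the moving average by \(\bar P(m)+\bar s(m-1)/2\), where \(\bar P(m)\) is the error without switches and \(\bar s\) is the switch rate. They assumed either Markov switching or stochastically ordered observations. We remove both assumptions and extend the bound to every decoder that is invariant under reversal of the window. For ordered observations we replace the bound by the exact worst case. Their identity, that the moving average errs with probability exactly \(1/2\) when the two ends of the window are in different regimes, is also proved for every stationary law, together with an exact formula for the error. The Markov asymptotics of the optimal window persist when most sojourns are much longer than \(\ell^2/\log\ell\), where \(\ell=\log(1/\bar s)\), and this scale is sharp. For Gaussian noise we construct weights that asymptotically halve the optimized bound for every stationary law. Their relative excess over the leading term of the Markov Bayes error is of order \(\ell^{-1/2}\), against the earlier \(\ell^{-1/4}\), and its constant is optimal among all linear decoders. With more regimes, the remainder due to multiple switches drops from order \(\bar sm\) to the sharp order \(\bar s\sqrt m\).
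\end{abstract}

\maketitle

\section{Introduction}

A hidden regime \((E_t)\) determines the law of noisy observations \((Y_t)\), and the current regime is to be estimated. When the regime is a Markov chain with known parameters, the Bayes filter solves this problem. A sliding window is attractive in the opposite situation, in which little is known about how long the regimes last. One would therefore like a guarantee for the window that uses only the frequency of the switches.

Pambukyan and Nersisyan \cite{PN} found such a guarantee, the half-window law. With two regimes, an isolated switch and an isolated switch back cause \(m-1\) errors between them, on average, as they pass through a window of length \(m\). The difficulty lies in the windows that contain several switches. In \cite[Theorem~3.2]{PN} these are controlled by monotonicity, which comes from a stochastic order between the emission laws, or by time reversal, which comes from the Markov property. If neither is available, the bound of \cite[Theorem~4.1]{PN} adds the probability of two or more switches. For clustered switches this term is of the same order as the main one.

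We show that neither assumption is needed. When two switches are close, each of them loses some of the windows in which it would have been alone. The lost windows can be matched in mirror pairs, and each pair would have produced exactly one error on average. There are at least as many pairs as windows with several switches. The bound therefore survives even if all of the latter are misclassified.

\subsection{Main results}

Let \(\bar s\) be the switch rate, \(\pi\) the stationary law of the regime and \(P(m)\) the error of a window of length \(m\). Let \(P^{(i)}(m)\) be the error of a window lying in regime \(i\), and put \(\bar P(m)=\sum_i\pi_iP^{(i)}(m)\) and \(\ell=\log(1/\bar s)\).

\emph{Two regimes} (Section~\ref{sec:two}). For every stationary switching law, all emission laws and every reversal-invariant decoder,
\[
P(m)\le A(m):=\bar P(m)+\bar s\,\frac{m-1}{2}.
\]
For the moving average with ordered emissions, the last term can be multiplied by \(1-P^{(1)}(m)-P^{(2)}(m)\). The resulting bound is the exact maximum of the error given \(\pi\) and \(\bar s\), provided both mean sojourns are at least \(m-1\). For decoders that ignore the order of the observations, the identity and the lower bound proved in \cite{PN} for Markov chains hold for every stationary law. The error of such a decoder is an explicit function of the occupation-time distributions of windows of lengths \(m-1\) and \(m\). This answers the question in \cite[Section~7]{PN} of which features of the switching law determine the error. These statements form our main result, Theorem~\ref{thm:main}.

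\emph{Window length and shape} (Sections~\ref{sec:length} and~\ref{sec:shape}). Under Markov switching the optimal error is asymptotic to \(\bar s\ell/(2I)\), with \(I\) a Chernoff exponent \cite[Corollary~3.3]{PN}. We prove this for all stationary laws whose typical sojourns are much longer than \(\ell^2/\log\ell\), and show that it can fail at every smaller scale (Theorem~\ref{thm:length}). For Gaussian noise, with \(\kappa=\bar s\sigma^2/\Delta^2\), we construct a linear decoder with error at most
\[
\kappa\bigl(2\ell+2\gamma\sqrt{2\ell}-\log\ell+O(1)\bigr),\qquad\gamma\approx0.70,
\]
under every stationary law. No linear decoder does better under Markov switching (Theorem~\ref{thm:shape}). This settles a second question of \cite[Section~7]{PN}, whether the relative excess \(\ell^{-1/4}\) of their two-block weights can be improved.

\emph{More than two regimes} (Section~\ref{sec:more}). For the nearest-mean decoder, the switch-cost law of \cite{PN} holds for every stationary law with a remainder \(O(\bar s\sqrt m)\) (Theorem~\ref{thm:K}). For Gaussian noise on the line, the remainder can be dropped if the means are equally spaced, and its order is exact otherwise (Proposition~\ref{prop:spacing}).

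\subsection{Related work}

\emph{Window methods.} The closest work is \cite{PN}. The bound \(A(m)\), the switch costs, and the pairing of a one-switch window with its mirror image are due to that paper. What we add to the pairing is its use across different positions of the window, which is an argument of mass-transport type \cite[Chapter~8]{LP}. The counting identity \eqref{eq:palm} is a discrete form of the classical Palm--Khinchin equations \cite[Section~3.4]{DVJ}, and we claim only its application to decoding.

\emph{Filtering of hidden Markov chains.} Khasminskii and Zeitouni \cite{KZ} found the first-order Bayes error for rare switches. Kaddouri and Ndaoud \cite{KN} determine the online and offline Bayes risks of a symmetric Gaussian chain up to universal constants. Their online rule at intermediate signal strength is a moving average. Both papers assume Markov switching.

\emph{Optimal linear filters.} Gambetta, Braff, Wallraff, Girvin and Schoelkopf \cite[Section~V]{GBWGS} optimize a linear filter for reading the initial state of a qubit that decays at most once. They derive differential equations for the kernel and solve them numerically. The variational problem behind Theorem~\ref{thm:shape} is a close relative of theirs. Here the switches recur, the value is explicit, and the lower bound covers weights of arbitrary sign and length.

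\section{Model and Decoders}\label{sec:model}

\subsection{Switches and sojourns}

The regime \((E_t)_{t\in\mathbb Z}\) is a stationary process on \(\{1,\dots,K\}\). Put
\[
\pi_i:=\PP(E_0=i),\qquad \bar s_{ji}:=\PP(E_0=j,\ E_1=i)\quad(j\ne i),\qquad \bar s:=\sum_{j\neq i}\bar s_{ji},
\]
and \(\pi_{\min}:=\min_i\pi_i\). For \(K=2\), stationarity gives \(\bar s_{12}=\bar s_{21}=\bar s/2\). We write \(h\ne j\ne i\) for \(h\ne j\) and \(j\ne i\), allowing \(h=i\). Sojourns of length \(L\ge1\) occur at the rates
\[
r_{hji}(L):=\PP(E_0=h,\ E_1=\dots=E_L=j,\ E_{L+1}=i),\qquad r(L):=\sum_{h\ne j\ne i}r_{hji}(L),
\]
so that \(r(L)/\bar s\) is the fraction of sojourns that have length \(L\).

The \emph{word} of the window is \(X_t:=(E_{t-m+1},\dots,E_t)\). It has a switch of \emph{age} \(k\in\{1,\dots,m-1\}\) if \(E_{t-k}\ne E_{t-k+1}\), and \(N\) denotes its number of switches. A run of \(k\) letters \(i\) is written \(i^k\). We use \(\varphi\), \(\Phi\) and \(\Phibar=1-\Phi\) for the standard normal density, distribution function and tail.

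\subsection{Window decoders}

The observations and the decision rule enter only through the kernel
\[
q(i\mid x):=\PP(\widehat E_t=i\mid X_t=x),
\]
which we take to be specified for all words \(x=(x_1,\dots,x_m)\). The error on the word \(x\) is \(f(x):=1-q(x_m\mid x)\), and
\[
P(m):=\PP(\widehat E_t\ne E_t)=\EE f(X_t),\qquad P^{(i)}(m):=f(i^m),\qquad e_{ji}(k):=f(j^{m-k}i^k).
\]
The decoder is \emph{reversal-invariant} if \(q(\cdot\mid x)\) is unchanged when \(x\) is reversed. It is \emph{order-blind} if \(q(\cdot\mid x)\) is unchanged by every permutation of the letters of \(x\). There are two main examples.
\begin{enumerate}[label=(\alph*)]
\item \emph{Conditionally independent observations.} Given the regimes, the \(Y_s\) are independent with laws \(F_{E_s}\) on an arbitrary space. Every rule, possibly randomized, that is a symmetric function of \(Y_{t-m+1},\dots,Y_t\) is order-blind. Every rule unchanged by reversing these observations is reversal-invariant.
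\item \emph{Dependent additive noise.} Here \(Y_s=\mu_{E_s}+\xi_s\), where \((\xi_s)\) is any stationary process independent of the regimes. Every rule based on the sum over the window is order-blind.
\end{enumerate}
When the regimes have distinct means \(\mu_i\), the \emph{nearest-mean decoder} returns a regime whose mean is closest to the average over the window, chosen uniformly in case of a tie. It is order-blind in both examples. We put \(\Delta:=\min_{i\ne j}|\mu_i-\mu_j|\). For two regimes we take \(\mu_1<\mu_2\) and \(\theta:=(\mu_1+\mu_2)/2\).

Table~\ref{tab:results} matches each result with the one it improves.

\begin{table}[ht]
\centering\small
\caption{Assumptions of the results and their counterparts in \cite{PN}.}\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Switching & Decoder & Counterpart\\
\midrule
Theorem~\ref{thm:main}(i), (ii) & stationary & reversal-invariant & Theorem 3.2 (ordered or Markov)\\
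Theorem~\ref{thm:main}(iii) & stationary & order-blind & Theorem 3.2(ii) (Markov)\\
Theorem~\ref{thm:length} & stationary, long sojourns & nearest mean & Corollary 3.3(iii) (Markov)\\
Theorem~\ref{thm:shape} & stationary, Markov in (ii) & linear, Gaussian noise & Proposition 3.5 (symmetric Markov)\\
Theorem~\ref{thm:K} & stationary, \(K\) regimes & arbitrary in (i) & Theorem 4.1(i)\\
\bottomrule
\end{tabular}
\end{table}

\section{Two Regimes: The General Half-Window Law}\label{sec:two}

\subsection{Windows with several switches}

If all switches were isolated, the windows containing one would contribute
\[
S(m):=\sum_{j\ne i}\bar s_{ji}\sum_{k=1}^{m-1}e_{ji}(k)
\]
to the error. The following lemma compares the true contribution with \(S(m)\). It holds for every \(K\), every stationary law and every decoder.

\begin{lemma}[Matching across windows]\label{lem:match}
On the event \(\{N\ge2\}\), let \(h\to j\) and \(j\to i\) be the last two switches in the window, let \(k\) be the age of the last one, and put \(b(X_t):=e_{ji}(k)+e_{hj}(m-k)\). Then
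\[
S(m)-R(m)\le\PP(\widehat E_t\ne E_t,\ N\ge1)\le S(m)+\EE\bigl[1-b(X_t);\ N\ge2\bigr],
\]
where
\[
R(m):=\sum_{h\ne j\ne i}\ \sum_{L\ge1}r_{hji}(L)\sum_{k=1}^{m-1-L}\bigl(e_{ji}(k)+e_{hj}(m-k)\bigr).
\]
\end{lemma}

\begin{proof}
Give a switch \(j\to i\) of age \(k\) the charge \(e_{ji}(k)\), and let \(a(x)\) be the total charge of the word \(x\). By stationarity \(\EE a(X_t)=S(m)\). Since \(a=0\) on words without a switch and \(a=f\) on words with one switch,
\begin{equation}\label{eq:split}
\PP(\widehat E_t\ne E_t,\ N\ge1)=S(m)+\EE\bigl[f(X_t)-a(X_t);\ N\ge2\bigr].
\end{equation}
As \(0\le f\le1\), it suffices to prove that \(\EE[b(X_t);N\ge2]\le\EE[a(X_t);N\ge2]\le R(m)\).

\emph{Two partial charges.} A switch \(h\to j\) of age \(n\) is followed by another switch in the window exactly when the sojourn that it opens has length \(L\le n-1\). The expected charge of all switches other than the last is therefore
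\[
R_1:=\sum_{h\ne j\ne i}\sum_{L\ge1}r_{hji}(L)\sum_{n=L+1}^{m-1}e_{hj}(n)
=\sum_{h\ne j\ne i}\sum_{L\ge1}r_{hji}(L)\sum_{k=1}^{m-1-L}e_{hj}(m-k).
\]
A switch \(j\to i\) of age \(k\) is preceded by another switch in the window exactly when the sojourn that it closes has length \(L\le m-1-k\). The expected charge of all switches other than the first is therefore
\[
R_2:=\sum_{h\ne j\ne i}\sum_{L\ge1}r_{hji}(L)\sum_{k=1}^{m-1-L}e_{ji}(k).
\]
When \(N\ge2\), no switch is both first and last, so \(\EE[a(X_t);N\ge2]\le R_1+R_2=R(m)\).

\emph{Matching.} Consider the event that the last two switches in the window are \(h\to j\) and \(j\to i\), with ages \(k+L\) and \(k\). It is empty unless \(k\le m-1-L\), and its probability is at most \(r_{hji}(L)\). Hence the second summand \(e_{hj}(m-k)\) of \(b(X_t)\) has expectation at most \(R_1\) on \(\{N\ge2\}\). The first summand is the charge of the last switch, whose expectation on \(\{N\ge2\}\) equals \(\EE[a(X_t);N\ge2]-R_1\). Adding the two gives \(\EE[b(X_t);N\ge2]\le\EE[a(X_t);N\ge2]\).
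\end{proof}

\subsection{The half-window law}

For the rest of this section \(K=2\). Write \(g(x):=q(2\mid x)\) and
\[
\rho:=\max_xg(x)-\min_xg(x),\qquad \rho_0:=g(2^m)-g(1^m)=1-P^{(1)}(m)-P^{(2)}(m),
\]
so that \(\rho_0\le\rho\le1\). Define
\[
B(m):=\bar P(m)+\rho_0\,\bar s\,\frac{m-1}2,\qquad D(m):=\sum_{L\ge1}r(L)\,(m-1-L)_+ .
\]
The term \(D(m)\) involves only sojourns shorter than \(m-1\). Finally, let \(v(m):=\PP(E_{t-m+1}\ne E_t)\), and let \(G_n(c)\) be the probability that at least \(c\) of \(E_1,\dots,E_n\) equal \(2\).

\begin{theorem}[General half-window law]\label{thm:main}
Let \((E_t)\) be any stationary process on two regimes, let \(m\ge2\), and let the decoder be reversal-invariant.
\begin{enumerate}[label=(\roman*)]
\item The error satisfies
\[
B(m)-D(m)\le P(m)\le\bar P(m)+\rho\,\bar s\,\frac{m-1}{2}\le A(m).
\]
\item If \(\rho=\rho_0\) and \(0<\bar s(m-1)\le2\pi_{\min}\), then \(B(m)\) is the maximum of \(P(m)\) over all stationary laws with the given \(\pi\) and \(\bar s\).
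\item If the decoder is order-blind, then
\begin{equation}\label{eq:half}
\PP\bigl(\widehat E_t\ne E_t,\ E_{t-m+1}\ne E_t\bigr)=\tfrac12v(m).
\end{equation}
Consequently \(P(m)\ge\sum_i\PP(X_t=i^m)P^{(i)}(m)+\frac12v(m)\), and \(P(m)\ge\bar P(m)+\frac12\rho_0v(m)\) if \(\rho=\rho_0\). Moreover, with \(g_c\) the value of \(g\) on words containing \(c\) letters \(2\),
\begin{equation}\label{eq:exact}
P(m)=\pi_2+\sum_{c=0}^mg_c\bigl[2G_{m-1}(c)-G_m(c)-G_m(c+1)\bigr].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Pairing.} For \(i\ne j\), the words \(j^{m-k}i^k\) and \(i^kj^{m-k}\) are reversals of each other and end in different regimes. Hence \(e_{ji}(k)+e_{ij}(m-k)=1\), as in \cite{PN}. With two regimes, \(h\ne j\ne i\) forces \(h=i\). In Lemma~\ref{lem:match} we thus have \(b\equiv1\), \(R(m)=D(m)\) and \(S(m)=\bar s(m-1)/2\), so
\begin{equation}\label{eq:core}
\bar s\,\frac{m-1}2-D(m)\le\PP(\widehat E_t\ne E_t,\ N\ge1)\le\bar s\,\frac{m-1}2 .
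\end{equation}
The event \(\{E_t=i,\ N\ge1\}\) requires a switch into \(i\) at one of \(m-1\) positions, so
\[
\pi_i-\bar s\,\frac{m-1}{2}\le\PP(X_t=i^m)\le\pi_i .
\]
Adding \(\sum_i\PP(X_t=i^m)P^{(i)}(m)\) to \eqref{eq:core} gives \(B(m)-D(m)\le P(m)\le A(m)\).

\emph{Rescaling.} If \(\rho=0\), then \(g\) is constant and \(P(m)=\bar P(m)\). Otherwise \(g^\circ:=(g-\min g)/\rho\) is the kernel of another reversal-invariant decoder, whose quantities we mark with \({}^\circ\). We have \(f=\min g+\rho f^\circ\) on words ending in \(1\), and \(f=1-\max g+\rho f^\circ\) on words ending in \(2\). Therefore
\begin{equation}\label{eq:rescale}
P(m)-\bar P(m)=\rho\,\bigl(P^\circ(m)-\bar P^\circ(m)\bigr).
\end{equation}
The last bracket is at most \(\bar s(m-1)/2\) by the first step. This proves (i).

\emph{Attainment.} If \(\rho=\rho_0\), then (i) reads \(B(m)-D(m)\le P(m)\le B(m)\). Take a stationary alternating renewal process whose sojourns in regime \(i\) have mean \(2\pi_i/\bar s\) and take only the values \(\lfloor2\pi_i/\bar s\rfloor\) and \(\lceil2\pi_i/\bar s\rceil\). It has the prescribed \(\pi\) and \(\bar s\). All its sojourns have length at least \(m-1\), so \(D(m)=0\). This proves (ii).

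\emph{Occupation counts.} Let \(C\) be the number of letters \(2\) in \(X_t\), and let \(C'\) be their number after the newest letter is deleted. Then \(\{C'\ge c\}\subset\{C\ge c\}\), and the difference of these events is \(\{C=c,\ E_t=2\}\). The same holds with the oldest letter in place of the newest. By stationarity,
\begin{equation}\label{eq:palm}
\PP(C=c,\ E_t=2)=G_m(c)-G_{m-1}(c)=\PP(C=c,\ E_{t-m+1}=2).
\end{equation}
Subtracting the probability that \(C=c\) and both ends equal \(2\) gives
\[
\PP(C=c,\ E_{t-m+1}=1,\ E_t=2)=\PP(C=c,\ E_{t-m+1}=2,\ E_t=1).
\]
An order-blind decoder errs with probability \(1-g_c\) on the first event and \(g_c\) on the second. Summing over \(c\) proves \eqref{eq:half}, and adding the constant words gives the first lower bound. If \(\rho=\rho_0>0\), then \(\bar P^\circ(m)=0\) and \(P^\circ(m)\ge v(m)/2\), so \eqref{eq:rescale} gives the second. The case \(\rho=0\) is immediate.

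Finally, \eqref{eq:palm} and \(\PP(C=c)=G_m(c)-G_m(c+1)\) give \(\PP(C=c,E_t=1)=G_{m-1}(c)-G_m(c+1)\). Inserting both expressions into
\[
P(m)=\pi_2+\sum_cg_c\bigl[\PP(C=c,\ E_t=1)-\PP(C=c,\ E_t=2)\bigr]
\]
proves \eqref{eq:exact}.
\end{proof}

Both parts of \cite[Theorem~3.2]{PN} are special cases. For the nearest-mean decoder with stochastically ordered emissions, \(g_c\) is nondecreasing in \(c\). Then \(\rho=\rho_0\), and for every stationary law
\[
\bar P(m)+\rho_0\,\frac{v(m)}2\le P(m)\le\bar P(m)+\rho_0\,\frac{\bar s(m-1)}2 .
\]
The factor \(\rho_0\) matters for short or noisy windows, and it tends to one at the optimal window as switches become rare. For a Markov chain with transition matrix \(Q\), we have \(\PP(X_t=i^m)=\pi_iQ_{ii}^{m-1}\) and \(v(m)=2\pi_1\pi_2(1-(Q_{11}+Q_{22}-1)^{m-1})\), and (iii) gives the identity and the lower bound of \cite{PN}.

Formula \eqref{eq:exact} shows that the joint law of the switch positions is not needed to compute the error. Two one-dimensional distributions suffice. Conversely, \(\pi_2\) and the \(m+1\) coefficients in \eqref{eq:exact} can be recovered from the errors of order-blind decoders, since the \(g_c\) range freely over \([0,1]\).

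\begin{remark}[Deterministic switching]
Let \(x_1,\dots,x_T\), \(T\ge m\), be any fixed sequence of two regimes with \(n\) switches. Its periodic repetition, shifted uniformly at random, is stationary with \(\bar s=2\lceil n/2\rceil/T\). By \eqref{eq:core}, the expected number of errors of a reversal-invariant decoder along the fixed sequence satisfies
\[
\sum_{t=m}^Tf(x_{t-m+1},\dots,x_t)\le\sum_{t=m}^TP^{(x_t)}(m)+(m-1)\lceil n/2\rceil .
\]
\end{remark}

\begin{remark}[The two invariances]
Reversal invariance is not enough for \eqref{eq:half}. Take \(m=4\), noiseless observations and the randomly shifted repetition of \(112122\). The only words with different ends that occur are \(1212\) and \(2211\). Neither is the reversal of the other, so a reversal-invariant decoder can be correct on both.
\end{remark}

\subsection{The optimal window}\label{sec:length}

Consider the nearest-mean decoder with conditionally independent real observations. Assume, as in \cite[Corollary~3.3]{PN}, that \(F_1\) and \(F_2\) have exponential moments near zero and that each gives positive mass to both sides of \(\theta\). Then
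\[
I:=\min_{i=1,2}\ \sup_{\lambda\in\RR}\bigl\{\lambda\theta-\log\EE_{F_i}e^{\lambda Y}\bigr\}\in(0,\infty).
\]
Let \(P^\star:=\inf_{m\ge1}P(m)\), and recall that \(\ell=\log(1/\bar s)\).

\begin{theorem}[Range of the window rule]\label{thm:length}
Fix \(F_1\) and \(F_2\), let \(\bar s\to0\), and let \(L_*\) be a positive integer depending on \(\bar s\).
\begin{enumerate}[label=(\roman*)]
\item Suppose that \(L_*\log\ell/\ell^2\to\infty\). For every family of stationary laws with \(\pi_{\min}\) bounded away from zero and \(\sum_{L<L_*}r(L)=o(\bar s)\),
\[
P^\star=\frac{\bar s\,\ell}{2I}\,(1+o(1)).
\]
Any windows with \(P(m)=(1+o(1))P^\star\) have length \(m=(1+o(1))\ell/I\).
\item Suppose that \(L_*\log\ell/\ell^2\to0\). There are stationary laws with \(\pi_1=\pi_2=1/2\), switch rate \(\bar s\) and no sojourn shorter than \(L_*\), for which \(P^\star=o(\bar s\ell)\).
\end{enumerate}
\end{theorem}

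The proof is in Appendix~\ref{app:two}. Markov chains with fixed \(\pi\) satisfy (i) with \(L_*=\lceil\ell^2\rceil\). Part (ii) shows that it is not enough for the sojourns to be much longer than the window \(\ell/I\). If the regime alternates periodically, a window slightly longer than the period acts as a short window with extra noise, because a full period cancels from its mean. This is advantageous for periods below the scale \(\ell^2/\log\ell\).

\subsection{The optimal weights}\label{sec:shape}

Let \(Y_t=\mu_{E_t}+\sigma Z_t\), where the \(Z_t\) are independent standard normal variables, independent of the regimes. Put \(\delta:=\Delta/\sigma\) and \(\kappa:=\bar s/\delta^2\). A \emph{linear decoder} returns regime 2 exactly when
\[
\sum_{j\ge0}w_j\,\frac{Y_{t-j}-\theta}{\sigma}>\vartheta,
\]
where \(w\ne0\) is an absolutely summable real sequence and \(\vartheta\in\RR\). In terms of \(z=\delta\sqrt m/2\), the half-window bound for uniform weights is \(\Phibar(z)+2\kappa z^2-\bar s/2\). The optimal weights replace \(2z^2\) by \(J(z)^2\), where
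\[
J(z):=\int_{-\infty}^z\sqrt{\Phi(u)}\,du=z+\gamma+\int_z^\infty\bigl(1-\sqrt{\Phi(u)}\bigr)\,du,
\qquad
\gamma:=\int_0^\infty\Bigl(\sqrt{\Phi(u)}+\sqrt{\Phibar(u)}-1\Bigr)du .
\]

\begin{theorem}[Optimal linear decoder]\label{thm:shape}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every \(z\ge\delta/2\) there are finitely many nonnegative weights, depending only on \(z\) and \(\delta\), such that with \(\vartheta=0\), under every stationary switching law,
\[
\PP(\widehat E_t\ne E_t)\le\Phibar(z)+\kappa J(z)^2 .
\]
\item Let \((E_t)\) be a stationary Markov chain, and let \(\bar s\to0\) with \(\delta\) and \(\pi_1\in(0,1)\) fixed. The infimum of the error over all linear decoders, and the infimum over \(z\) of the bound in (i), are both equal to
\begin{equation}\label{eq:linear}
\kappa\bigl(2\ell+2\gamma\sqrt{2\ell}-\log\ell+O(1)\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

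The weights are proportional to the decrements of the solution of \(u'=-c\sqrt{\Phi(u)}\) as it descends from \(z\) to \(-z\) (Appendix~\ref{app:two}). By the two parts together, \eqref{eq:linear} is also the minimax error of linear decoders over all stationary laws with switch rate \(\bar s\).

The Bayes error for the chain in (ii) is \(2\kappa\ell(1+o(1))\) \cite[Theorem~1]{KZ}. The bound for two-block weights in \cite[Proposition~3.5]{PN} exceeds \(2\kappa\ell\) by a relative amount of order \(\ell^{-1/4}\). By \eqref{eq:linear}, the least possible relative excess is \((\sqrt2\,\gamma+o(1))\,\ell^{-1/2}\).

\section{More Than Two Regimes: The Cost of Multiple Switches}\label{sec:more}

\subsection{The switch-cost law}

For \(K\) regimes put \(A_K(m):=\bar P(m)+S(m)\). The bound of \cite[Theorem~4.1(i)]{PN} is \(P(m)\le A_K(m)+\PP(N\ge2)\). The regimes before and after a short sojourn may now differ, so the two windows matched in Lemma~\ref{lem:match} need not be mirror images. The loss is measured by
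\[
d(k):=\max_{h\ne j\ne i}\bigl(1-e_{ji}(k)-e_{hj}(m-k)\bigr)_+\in[0,1].
\]

\begin{theorem}[General switch-cost law]\label{thm:K}
Let \((E_t)\) be any stationary process on \(K\) regimes.
\begin{enumerate}[label=(\roman*)]
\item For every decoder,
\[
P(m)\le A_K(m)+\min\Bigl\{\PP(N\ge2),\ \bar s\sum_{k=1}^{m-1}d(k)\Bigr\}.
\]
\item Let the observations be conditionally independent vectors in a Euclidean space, with variance at most \(\sigma^2\) in every direction. The nearest-mean decoder satisfies
\[
P(m)\le A_K(m)+\bar s\Bigl(1+\frac{4\sigma\sqrt m}{\Delta}\Bigr).
\]
\item If the decoder is reversal-invariant and \(X_t\) has the same law as its reversal, then \(P(m)\le A_K(m)\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Constant words contribute at most \(\bar P(m)\). In Lemma~\ref{lem:match}, \(1-b(X_t)\le d(k)\le1\) when the last switch has age \(k\), and this event has probability at most \(\bar s\).

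(ii) Let the word be \(j^{m-k}i^k\) with \(k<m/2\). Project the window sum minus \(m(\mu_i+\mu_j)/2\) on the unit vector in the direction of \(\mu_i-\mu_j\). The projection has mean at most \(-\Delta(m/2-k)\) and variance at most \(m\sigma^2\), and the decoder can return \(i\) only if it is nonnegative. Cantelli's inequality gives
\[
1-e_{ji}(k)\le\Bigl(1+\frac{\Delta^2(k-m/2)^2}{m\sigma^2}\Bigr)^{-1}.
\]
For \(k>m/2\) the same bound holds for \(1-e_{hj}(m-k)\), and for \(k=m/2\) it equals one. It therefore bounds \(d(k)\) for all \(k\). The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Here the maximum is one and the integral is less than \(4\sigma\sqrt m/\Delta\).

(iii) For \(x=j^{m-k}i^k\), reversal invariance gives \(e_{ji}(k)+e_{ij}(m-k)=2-q(i\mid x)-q(j\mid x)\ge1\). Reversal turns a switch \(j\to i\) of age \(k\) into a switch \(i\to j\) of age \(m-k\). If a word \(x\) has at least two switches and \(\tilde x\) is its reversal, then \(a(x)+a(\tilde x)\ge2\ge f(x)+f(\tilde x)\). The last term in \eqref{eq:split} is therefore nonpositive.
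\end{proof}

The proof of (ii) also shows that \(S(m)\ge\bar s\,(m/2-O(\sqrt m))\) for fixed \(\sigma/\Delta\). The remainder is thus a fraction \(O(m^{-1/2})\) of the main term, uniformly over the switching law, the number of regimes and the dimension.

\subsection{The remainder and the regime means}

\begin{proposition}[Equal and unequal gaps]\label{prop:spacing}
Consider the nearest-mean decoder for real observations with independent \(N(0,\sigma^2)\) noise, independent of the regimes.
\begin{enumerate}[label=(\roman*)]
\item If the means are equally spaced, then \(P(m)\le A_K(m)\) for every \(m\) and every stationary law.
\item Otherwise there is \(c>0\) such that, for each large \(m\), some stationary law with \(\bar s>0\) has \(P(m)\ge A_K(m)+c\,\bar s\sqrt m\).
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:more}. The laws constructed for (ii) have \(\PP(N\ge2)\sim\bar sm/6\). For them the earlier remainder is of the order of the main term, while that of Theorem~\ref{thm:K}(ii) has the correct order.

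\section{Discussion}

The half-window law rests on two facts only. Switches between two regimes alternate in direction, and the decoder treats a window and its mirror image alike. The switching law affects how far the error falls below the bound, and for order-blind decoders it does so only through occupation times. The Markov window rule is safe under every stationary law, and Theorem~\ref{thm:length} gives the scale of sojourns above which it is also asymptotically optimal.

Some cases are not settled here. When \(\rho>\rho_0\), or when \(m-1\) exceeds a mean sojourn, the upper bound holds but we have not found the exact worst case. Theorem~\ref{thm:length} does not cover sojourns of exactly the order \(\ell^2/\log\ell\). The optimal weights are derived for Gaussian noise only.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:two}}\label{app:two}

We use two classical facts. First, by Chernoff's bound and Cram\'er's theorem \cite[Theorem~2.2.3]{DZ}, under the assumptions of Section~\ref{sec:length} the positive numbers \(\max_iP^{(i)}(m)\) are at most \(e^{-mI}\) and equal \(e^{-mI+o(m)}\). Hence for each \(\varepsilon>0\) there is \(c_\varepsilon>0\) with
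\begin{equation}\label{eq:cramer}
\pi_{\min}\,c_\varepsilon\,e^{-(1+\varepsilon)mI}\le\bar P(m)\le e^{-mI}\qquad(m\ge1).
\end{equation}
Second, by the Berry--Esseen inequality \cite[Chapter~V]{Petrov}, the distribution function of a sum of independent variables differs from the normal one with the same mean and variance by at most an absolute constant times \(M_3/M_2^{3/2}\). Here \(M_p\) is the sum of the centred absolute moments of order \(p\).

\begin{proof}[Proof of Theorem~\ref{thm:length}]
(i) Decreasing \(L_*\) if necessary, assume that \(L_*\le\ell^2\). Put \(\eta:=\sum_{L<L_*}r(L)/\bar s\), so that \(\eta\to0\). Theorem~\ref{thm:main}(i) with \(m=\lceil\ell/I\rceil\) and \eqref{eq:cramer} give \(P^\star\le\bar s+\bar s\ell/(2I)\).

\emph{Windows with \(m\le L_*\).} Here \(D(m)\le\eta\bar s(m-1)\). Since \(1-\rho_0\le\bar P(m)/\pi_{\min}\), Theorem~\ref{thm:main}(i) gives
\begin{equation}\label{eq:short}
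P(m)\ge\Bigl(1-\frac{\bar s\ell^2}{2\pi_{\min}}\Bigr)\bar P(m)+(1-2\eta)\,\bar s\,\frac{m-1}2 .
\end{equation}
This also holds for \(m=1\), where \(P(1)=\bar P(1)\). Fix \(\varepsilon\in(0,1)\). For \(m\le(1-\varepsilon)\ell/I\), the first term is at least a constant times \(\bar s^{\,1-\varepsilon^2}\) by \eqref{eq:cramer}, which is of larger order than \(\bar s\ell\). For the other \(m\le L_*\) we use the second term, which is \((1-o(1))\bar sm/2\). Since \(\varepsilon\) is arbitrary, both claims follow once we show that \(\inf_{m>L_*}P(m)/(\bar s\ell)\to\infty\).

\emph{Windows with \(m>L_*\).} Let \(C_t\) be the number of letters \(2\) in \(X_t\), and put \(U_t:=(C_t-m/2)/\sqrt m\). Given \(X_t\), the window sum minus \(m\theta\) has mean \(\Delta\sqrt m\,U_t\) and variance \(m\sigma_t^2\), where \(\sigma_t\) is at least the smaller standard deviation \(\sigma_0>0\) of \(F_1\) and \(F_2\). By the Berry--Esseen inequality,
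\begin{equation}\label{eq:BE}
g(X_t)=\Phi(\Delta U_t/\sigma_t)+O(m^{-1/2}),
\end{equation}
whichever way ties are broken. The last term is \(o(\ell^{-1/4})\), uniformly in the word and in \(m>L_*\).

Define \(y>0\) by \(\Phibar(\Delta y/\sigma_0)=\ell^{-1/4}\), so that \(y\) is of order \(\sqrt{\log\ell}\). Put \(H:=\lceil\ell^{3/2}\rceil\), which is at most \(L_*\) for small \(\bar s\). Let \(\mathcal A_t\) be the event that the regime is \(1\) throughout \((t-H,t]\) and \(2\) throughout \((t,t+H]\). If \(E_0=1\), \(E_1=2\) and \(\mathcal A_0\) fails, then one of the two adjacent sojourns is shorter than \(H\). Hence \(\PP(\mathcal A_0)\ge(1/2-\eta)\bar s\).

On \(\mathcal A_0\) we have \(U_t\ge U_0\) for \(-H<t\le0\), because only letters \(1\) enter the window at these times. Also \(|U_{t+1}-U_t|\le m^{-1/2}\) for all \(t\). For small \(\bar s\), \eqref{eq:BE} leaves two cases.
\begin{enumerate}[label=(\alph*)]
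\item If \(U_0\ge-y\), then \(f(X_t)=g(X_t)\ge\ell^{-1/4}/2\) for all \(-H<t\le0\).
\item If \(U_0<-y\), then \(U_t\le0\) and \(f(X_t)=1-g(X_t)\ge1/4\) for all \(1\le t\le\min\{H,y\sqrt m\}\).
\end{enumerate}
In both cases
\[
\sum_{-H<t\le H}f(X_t)\ge W:=\min\Bigl\{\tfrac12\ell^{5/4},\ \tfrac14H,\ \tfrac14\bigl\lfloor y\sqrt{L_*}\bigr\rfloor\Bigr\},
\]
and \(W/\ell\to\infty\) by the assumption on \(L_*\). The events \(\mathcal A_t\) and \(\mathcal A_{t'}\) are disjoint when \(0<|t-t'|<2H\). By stationarity,
\[
P(m)\ge\sum_{-H<t\le H}\EE\bigl[f(X_0);\mathcal A_{-t}\bigr]=\EE\Bigl[\sum_{-H<t\le H}f(X_t);\ \mathcal A_0\Bigr]\ge\bigl(\tfrac12-\eta\bigr)\bar s\,W .
\]
This proves (i).

(ii) Put \(n:=\max\{L_*,\lceil\ell^{3/2}\rceil\}=o(\ell^2/\log\ell)\) and \(M:=\lceil\ell^2\rceil\). Concatenate independent cycles
\[
(1^n2^n)^M\,1^T2^T,
\]
where \(T\) has mean \((M+1)/\bar s-Mn\) and takes only the floor and the ceiling of this number as values. The stationary version has \(\pi_1=\pi_2=1/2\) and switch rate \(\bar s\), and its cycles occur at rate \(\bar s/(2M+2)\). For small \(\bar s\) no sojourn is shorter than \(n\). Call the part \((1^n2^n)^M\) of a cycle its burst.

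Take \(m:=2n+k\) with \(k:=\lceil c_1\sqrt{n\log\ell}\,\rceil\), for a constant \(c_1\) chosen below. Then \(k=o(\ell)\) and \(m\le3n\). Suppose that the window lies in a burst and that its last \(k\) letters agree. Its first \(2n\) letters form a full period, so the window sum minus \(m\theta\) has mean \(\pm\Delta k/2\), with the sign that favours the current regime. The centred observations have moment generating functions at most \(e^{c_2\lambda^2}\) for small \(|\lambda|\). Chernoff's bound, with \(\lambda\) a small multiple of \(k/m\), bounds the error by \(e^{-c_3k^2/m}\), where \(c_3>0\) depends only on \(F_1\) and \(F_2\). This is at most \(\ell^{-2}\) if \(c_1^2\ge6/c_3\).

The windows that lie in a burst and end in a given sojourn therefore produce at most \(k+n\ell^{-2}\le k+1\) errors on average. At most \(3m\) windows per cycle contain a switch without lying in a burst. Constant words contribute at most \(e^{-mI}=o(\bar s)\). Altogether
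\[
P(m)\le\bar s\,(k+1)+\frac{3m\,\bar s}{2M+2}+o(\bar s)=o(\bar s\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Put \(\chi_s:=-1\) if \(E_s=1\) and \(\chi_s:=1\) if \(E_s=2\). After rescaling \((w,\vartheta)\) we may assume that \(\|w\|^2:=\sum_jw_j^2=1\). Given the regime path, the error is then \(\Phibar(\mathcal M)\), with margin
\[
\mathcal M:=\chi_t\Bigl(\frac\delta2\sum_{j\ge0}w_j\chi_{t-j}-\vartheta\Bigr).
\]

(i) For \(c>0\), let \(u\) solve \(u'=-c\sqrt{\Phi(u)}\), \(u(0)=z\), until the time \(\tau_0\) at which it reaches \(-z\), and let \(u=-z\) afterwards. With \(J_0:=\int_{-z}^z\sqrt\Phi\le J(z)\), a change of variables gives
\[
\int_0^{\tau_0}u'(\tau)^2\,d\tau=cJ_0,\qquad\int_0^{\tau_0}\Phi(u(\tau))\,d\tau=J_0/c .
\]
Put \(w_j:=(u(j)-u(j+1))/\delta\ge0\). By the Cauchy--Schwarz inequality \(\|w\|^2\le cJ_0/\delta^2\), so \(\|w\|\le1\) for \(c=\delta^2/J_0\). For large \(c\) we have \(\tau_0\le1\) and \(\|w\|=2z/\delta\ge1\). By continuity we can fix \(c\ge\delta^2/J_0\) with \(\|w\|=1\).

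If the most recent switch has age \(k\), then
\[
\mathcal M\ge\frac\delta2\Bigl(\sum_{j<k}w_j-\sum_{j\ge k}w_j\Bigr)=-u(k),
\]
so the error is at most \(\Phi(u(k))\). It is at most \(\Phibar(z)\) if \(k\ge\tau_0\) or if there has been no switch. Each age has probability at most \(\bar s\), and \(\Phi(u(\cdot))\) is nonincreasing. Hence
\[
\PP(\widehat E_t\ne E_t)\le\Phibar(z)+\bar s\sum_{1\le k<\tau_0}\Phi(u(k))\le\Phibar(z)+\frac{\bar sJ_0}{c}\le\Phibar(z)+\kappa J(z)^2 .
\]

(ii) All implied constants below depend only on \(\delta\) and \(\pi\). For small \(\kappa\), let \(z>0\) solve
\begin{equation}\label{eq:z}
\pi_{\min}\,\varphi(z)=\kappa J(z).
\end{equation}
Then \(z\to\infty\) and \(J(z)=z+\gamma+o(1/z)\). Taking logarithms in \eqref{eq:z} gives \(z^2=2\ell-\log\ell+O(1)\). Thus \(\kappa J(z)^2\) has the form \eqref{eq:linear}, and \(\Phibar(z)\le\varphi(z)/z=O(\kappa)\). In view of (i), it remains to show that every linear decoder has error at least \(\kappa J(z)^2-O(\kappa)\).

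\emph{Conditioning on the distant past.} Let \(H:=\lceil\ell^5\rceil\), \(x_k:=\delta\sum_{j<k}w_j\) and
\[
V_0:=\frac\delta2\sum_{j<H}w_j+\chi_{t-H}\Bigl(\frac\delta2\sum_{j\ge H}w_j\chi_{t-j}-\vartheta\Bigr),\qquad V:=\min\{V_0,\ell\}.
\]
If \(E_{t-H},\dots,E_t\) contains no switch, then \(\mathcal M=V_0\). If it contains exactly one switch, of age \(k\in\{1,\dots,H\}\), then \(\mathcal M=x_k-V_0\). Let \(p:=\min_iQ_{ii}=1-O(\kappa)\). Jointly with \(E_{t-H}=i\), these events have probabilities at least \(\pi_ip^H\) and \((\bar s/2)p^H\). By the Markov property they are independent of \(V_0\) given \(E_{t-H}\).

Let \(\EE'\) be the average of the two conditional expectations given \(E_{t-H}=1\) and given \(E_{t-H}=2\), and put
\[
\varepsilon:=\EE'\Phibar(V),\qquad T(x):=\EE'\Phi(V-x),\qquad\Sigma:=\sum_{k=1}^HT(x_k).
\]
Since \(\Phibar(V_0)\ge\Phibar(V)-\Phibar(\ell)\) and \(\Phi(V_0-x)\ge\Phi(V-x)\),
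\[
\PP(\widehat E_t\ne E_t)\ge p^H\bigl(2\pi_{\min}\varepsilon+\bar s\,\Sigma\bigr)-\Phibar(\ell).
\]
As \(p^H=1-O(\kappa\ell^5)\) and \(\Phibar(\ell)=o(\kappa)\), it suffices to prove that
\begin{equation}\label{eq:goal}
2\pi_{\min}\varepsilon+\bar s\,\Sigma\ge\kappa J(z)^2-O(\kappa).
\end{equation}
We may assume that \(\bar s\Sigma\le\kappa J(z)^2\). Then \(\Sigma=O(\ell)\), and some \(n\in\{1,\dots,H\}\) has \(T(x_n)=O(\ell^{-4})\).

\emph{The cost of a switch.} The function \(\Psi(x):=\EE'J(V-x)\) is convex, and Jensen's inequality gives \(|\Psi'(x)|=\EE'\sqrt{\Phi(V-x)}\le\sqrt{T(x)}\). We have \(x_0=0\), \(T(0)\le1\) and \(\sum_k(x_k-x_{k-1})^2\le\delta^2\). By convexity and the Cauchy--Schwarz inequality,
\[
\Psi(0)-\Psi(x_n)\le\sum_{k=1}^n\sqrt{T(x_{k-1})}\,|x_k-x_{k-1}|\le\delta\sqrt{1+\Sigma}.
\]
For \(v\le0\le u\) we have \(\Phi(v-u)\le\Phi(v)e^{-u^2/2}\), so \(J(v)\le2\sqrt{\Phi(v)}\) for \(v\le0\). It follows that \(J(v)\le(2+v_+)\sqrt{\Phi(v)}\) for all \(v\). Since \(x_n\ge-\delta\sqrt H\) alone would not bound \(V-x_n\) well enough, note that we may also assume \(2\pi_{\min}\varepsilon\le\kappa J(z)^2\). Then \(T(0)=1-\varepsilon>T(x_n)\), so \(x_n>0\) and \(V-x_n\le\ell\). Therefore \(\Psi(x_n)\le(2+\ell)\sqrt{T(x_n)}=O(1/\ell)\), and
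\begin{equation}\label{eq:energy}
\delta\sqrt{1+\Sigma}\ge\EE'J(V)-O(1/\ell).
\end{equation}

\emph{The cost of the noise.} For large \(z\) and all real \(v\),
\[
J(v)\ge J(z)-\Phibar(v)/\varphi(z).
\]
This is clear for \(v\ge z\). For \(0\le v<z\) it follows from \(J(z)-J(v)\le z-v\le\Phibar(v)/\varphi(z)\). For \(v<0\) the right side is at most \(J(z)-1/(2\varphi(z))<0\). Inserting this into \eqref{eq:energy} gives \(\delta\sqrt{1+\Sigma}\ge J(z)-\varepsilon/\varphi(z)-O(1/\ell)\). Now use \(y^2\ge2J(z)y-J(z)^2\) with \(y=\delta\sqrt{1+\Sigma}\), and multiply by \(\kappa\). By \eqref{eq:z},
\[
\bar s\,(1+\Sigma)\ge\kappa J(z)^2-\frac{2\kappa J(z)}{\varphi(z)}\,\varepsilon-o(\kappa)=\kappa J(z)^2-2\pi_{\min}\varepsilon-o(\kappa).
\]
Since \(\bar s=\delta^2\kappa\), this is \eqref{eq:goal}.
\end{proof}

\subsection{Proof for Section~\ref{sec:more}}\label{app:more}

\begin{proof}[Proof of Proposition~\ref{prop:spacing}]
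By scaling, take \(\sigma=1\).

(i) On the word \(j^{m-k}i^k\), the mean of the window sum is displaced from \(m\mu_i\) towards \(m\mu_j\) by at least \((m-k)\Delta\). The decoder errs if the sum is displaced in that direction by more than \(m\Delta/2\). Hence \(e_{ji}(k)\ge\Phibar(\Delta(k-m/2)/\sqrt m)\) for all \(j\ne i\). The lower bounds at \(k\) and \(m-k\) add up to one, so \(d\equiv0\), and Theorem~\ref{thm:K}(i) applies.

(ii) Some three consecutive means have unequal gaps. After a translation and possibly a reflection, they are \(\mu_h=-\alpha\), \(\mu_j=0\) and \(\mu_i=\beta\), with \(\alpha>\beta>0\). Fix \(y>0\), and put \(L:=\lceil m/2+y\sqrt m\,\rceil\) and \(y_m:=(L-m/2)/\sqrt m\). Let the regime repeat \(h^mj^Li^m\), with a uniform random shift, so that \(\bar s=3/(2m+L)\).

The words with at least two switches are \(x^{(k)}:=h^{m-k-L}j^Li^k\), \(1\le k\le m-1-L\). Each has probability \(\bar s/3\) and charge \(e_{ji}(k)+e_{hj}(k+L)\). Over this range of \(k\), the numbers \(k+L\) and \(m-k\) run through the same set. By \eqref{eq:split},
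\begin{equation}\label{eq:excess}
P(m)-A_K(m)\ge-\bar P(m)+\frac{\bar s}3\sum_{k=1}^{m-1-L}\bigl[f(x^{(k)})-e_{ji}(k)-e_{hj}(m-k)\bigr].
\end{equation}
Put \(u:=(m/2-k)/\sqrt m\) and \(\epsilon_m:=\Phibar(\Delta\sqrt m/2)\). The decision thresholds for the window sum between the three regimes are \(-m\alpha/2\) and \(m\beta/2\), so
\[
f(x^{(k)})\ge1-\Phibar\bigl(\beta u+\alpha(u-y_m)\bigr),\qquad
e_{ji}(k)\le1-\Phibar(\beta u)+\epsilon_m,\qquad
e_{hj}(m-k)\le\Phibar(\alpha u)+\epsilon_m .
\]
The terms \(\epsilon_m\) account for the upper end of the correct decision region. They and \(\bar P(m)\le2\epsilon_m\) are exponentially small in \(m\).

The values of \(u\) form a grid of mesh \(m^{-1/2}\) in \((y_m,\sqrt m/2)\), and \(y_m\to y\). Put \(\Upsilon(x):=\int_x^\infty\Phibar\). By convergence of Riemann sums, the sum in \eqref{eq:excess}, divided by \(\sqrt m\), has lower limit at least
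\[
\int_y^\infty\Bigl[\Phibar(\beta u)-\Phibar\bigl(\beta u+\alpha(u-y)\bigr)-\Phibar(\alpha u)\Bigr]du
=\Bigl(\frac1\beta-\frac1{\alpha+\beta}\Bigr)\Upsilon(\beta y)-\frac{\Upsilon(\alpha y)}{\alpha}.
\]
Since \(\alpha>\beta\), we have \(\Upsilon(\alpha y)/\Upsilon(\beta y)\to0\) as \(y\to\infty\). The right side is therefore positive for a large fixed \(y\), which proves the claim.
\end{proof}

\end{document}
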